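# Longtime behavior of the Cahn–Hilliard system with convection and dynamic boundary conditions: how slowly may the velocity decay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional Cahn–Hilliard system with a prescribed velocity $u$ and dynamic boundary conditions. Gilardi and Sprekels proved that the $\omega$-limit of a trajectory consists of stationary states if $u\in H^1(0,+\infty;L^3)$ and the initial datum satisfies compatibility conditions. We show that, for all of their potentials, $u\in L^2(0,+\infty;L^3)$ and finite initial energy suffice, and that the exponent $2$ is optimal in this class. Namely, for every $p>2$ we construct a smooth domain, admissible nonsmooth potentials and a smooth velocity of class $W^{1,p}$ in time, for which the nonviscous system has a bounded trajectory with a nonstationary $\omega$-limit point. For smooth superquadratic potentials, including the quartic and the logarithmic ones, no decay rate is needed: it suffices that the time translates of $u$ tend to zero weakly in $L^2(0,1;L^3)$. For these potentials, in the nonviscous case and for velocities with bounded translates, we give a condition that is necessary and sufficient.

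## 1. Introduction

Colli, Gilardi and Sprekels [5] established the well-posedness of the convective Cahn–Hilliard system
$$
\partial_t\rho+\nabla\rho\cdot u-\Delta\mu=0,\qquad \tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu \tag{1.1}
$$
in a container $\Omega\subset\mathbb R^3$. Here $\rho$ is the order parameter, $\mu$ is the chemical potential, and $u$ is a given solenoidal velocity, tangent to $\Gamma:=\partial\Omega$. The standard choices of $f$ are
$$
f_{reg}(r)=\tfrac14(r^2-1)^2,\quad f_{log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2,\quad f_{2obs}(r)=-c_2r^2,
$$
where the last two equal $+\infty$ outside $[-1,1]$. On $\Gamma$, the traces of $\rho$ and $\mu$ obey
$$
\partial_t\rho+\partial_\nu\mu-\Delta_\Gamma\mu=0,\qquad \tau_\Gamma\partial_t\rho+\partial_\nu\rho-\Delta_\Gamma\rho+f_\Gamma'(\rho)=\mu . \tag{1.2}
$$
The viscosities $\tau_\Omega,\tau_\Gamma$ are nonnegative, and the system is called *pure* if both vanish. The sum of the bulk and surface masses is conserved. The free energy, however, can increase, since the fluid does work on the mixture.

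It is natural to ask whether the mixture approaches the set of stationary states when the stirring dies out. For positive viscosities this was proved in [6], assuming $u\in L^2(0,+\infty;L^3)$ and $\partial_tu\in L^2(0,+\infty;L^{3/2})$. Gilardi and Sprekels [7, Thm. 2.4] treated the pure and partially viscous systems. They require $u\in H^1(0,+\infty;L^3)$, an $H^2$ initial datum, and compatibility conditions on the initial chemical potential. More recently, Knopf, Poiatti, Stange and Yayla [10] studied a family of bulk–surface convective models with singular potentials. Using the Łojasiewicz–Simon inequality, they obtained the stronger conclusion of convergence to a single stationary state, under an exponentially weighted decay condition on the velocity. All of these results assume that $u$ is at least square summable in time, which bounds the total work of the fluid.

The present paper investigates what happens beyond square summability.

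* For all potentials admitted in [7], the conditions $u\in L^2(0,+\infty;L^3)$ and finite initial energy suffice. Moreover, the $\omega$-limit is approached in the strong topology of the energy space (Theorem 2.2).
* For smooth superquadratic potentials, analytic or not, no summability is needed, and $u$ need not even tend to zero in norm. For the pure system with a uniformly locally square summable velocity, the $\omega$-limit is stationary *if and only if* the convective term tends weakly to zero (Theorem 2.3).
* In the full class of [7], the exponent $2$ cannot be replaced by any $p>2$, already for the pure system (Theorem 2.4). The proof of this fact is the main part of the paper.

Several ideas come from the literature. The use of regular values of a Lyapunov function as barriers is known from the theory of chain recurrence and stochastic approximation; see Hurley [8] and Benaïm [1, Sect. 6]. Morse–Sard theorems for Fredholm functionals go back to Pokhozhaev [11]. The failure of the Morse–Sard property at low regularity is due to Whitney [13], and Ríos-Zertuche [12] used a Whitney-type function to produce pathological subgradient sequences in the plane. In our setting the energy cannot be prescribed freely, and the forcing must be a transport term. We therefore design a different mechanism, based on the geometry of $\Omega$. Its implementation uses coordinates near a slow manifold, in the spirit of Carr and Pego [4], and the principle that conducting media can imitate electrical networks (cf. [3]).

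Section 2 contains the assumptions and the statements. The positive results are proved in Section 3, and the counterexample is constructed in Section 4.

## 2. Statement of the problem and results

The open set $\Omega\subset\mathbb R^3$ is bounded, connected and of class $C^\infty$. We put $\mathcal H:=L^2(\Omega)\times L^2(\Gamma)$ and
$$
\mathcal V:=\{v\in H^1(\Omega):v_{|\Gamma}\in H^1(\Gamma)\},\qquad \mathcal W:=\{v\in H^2(\Omega):v_{|\Gamma}\in H^2(\Gamma)\}.
$$
We identify $v\in\mathcal V$ with $(v,v_{|\Gamma})\in\mathcal H\subset\mathcal V^*$ and write
$$
\mathfrak a(v,z):=\int_\Omega\nabla v\cdot\nabla z+\int_\Gamma\nabla_\Gamma v\cdot\nabla_\Gamma z,\qquad \mathfrak a(v):=\mathfrak a(v,v),\qquad \operatorname{mean}v:=\frac{\langle v,1\rangle}{|\Omega|+|\Gamma|}.
$$

Our structural assumptions are those of [7], except that we do not need one of the graphs to be single-valued.

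**(A1)** $\tau_\Omega,\tau_\Gamma\ge0$. The potentials $f=\widehat\beta+\widehat\pi$ and $f_\Gamma=\widehat\beta_\Gamma+\widehat\pi_\Gamma$ are bounded from below.

**(A2)** $\widehat\beta,\widehat\beta_\Gamma:\mathbb R\to[0,+\infty]$ are convex, lower semicontinuous, and vanish at $0$. The functions $\widehat\pi,\widehat\pi_\Gamma$ are of class $C^2$, and their derivatives $\pi,\pi_\Gamma$ have a Lipschitz constant $L_\pi$.

**(A3)** The graphs $\beta:=\partial\widehat\beta$ and $\beta_\Gamma:=\partial\widehat\beta_\Gamma$ satisfy $D(\beta_\Gamma)\subseteq D(\beta)$. Their minimal sections satisfy $|\beta^\circ|\le C(|\beta_\Gamma^\circ|+1)$ on $D(\beta_\Gamma)$.

The free energy is
$$
E(v):=\frac12\mathfrak a(v)+\int_\Omega f(v)+\int_\Gamma f_\Gamma(v).
$$
On the data we assume the following.

**(A4)** $u\in L^2(0,T;L^3(\Omega)^3)$ for every finite $T$, with $\operatorname{div}u=0$ and $u\cdot\nu=0$.

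**(A5)** $\rho_0\in\mathcal V$, $E(\rho_0)<+\infty$, and $m_0:=\operatorname{mean}\rho_0\in\operatorname{int}D(\beta_\Gamma)$.

A solution is required to satisfy, for every finite $T$,
$$
\rho\in H^1(0,T;\mathcal V^*)\cap L^\infty(0,T;\mathcal V),\quad \mu\in L^2(0,T;\mathcal V),\quad (\zeta,\zeta_\Gamma),\ (\tau_\Omega\partial_t\rho,\tau_\Gamma\partial_t\rho_{|\Gamma})\in L^2(0,T;\mathcal H).
$$
Moreover, $\rho(0)=\rho_0$, $\zeta\in\beta(\rho)$ and $\zeta_\Gamma\in\beta_\Gamma(\rho_{|\Gamma})$ almost everywhere, and, for almost every time and all $v\in\mathcal V$,
$$
\langle\partial_t\rho,v\rangle-\int_\Omega\rho u\cdot\nabla v+\mathfrak a(\mu,v)=0, \tag{2.1}
$$
$$
\tau_\Omega\int_\Omega\partial_t\rho\,v+\tau_\Gamma\int_\Gamma\partial_t\rho\,v+\mathfrak a(\rho,v)+\int_\Omega(\zeta+\pi(\rho))v+\int_\Gamma(\zeta_\Gamma+\pi_\Gamma(\rho))v=(\mu,v)_{\mathcal H}. \tag{2.2}
$$

**Theorem 2.1** ([5, Thm. 2.3]). *Under (A1)–(A5), a solution exists on $(0,+\infty)$. Its component $\rho$ is unique and has mean value $m_0$ at all times.*

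Let $\omega$ be the set of weak limits in $\mathcal V$ of sequences $\rho(t_k)$ with $t_k\to+\infty$. Let $\mathcal S$ be the set of *stationary states*. These are the $z\in\mathcal V$ of mean $m_0$ for which there exist $\mu^s\in\mathbb R$ and $(\zeta,\zeta_\Gamma)\in\mathcal H$, with $\zeta\in\beta(z)$ and $\zeta_\Gamma\in\beta_\Gamma(z_{|\Gamma})$, such that
$$
\mathfrak a(z,v)+\int_\Omega(\zeta+\pi(z))v+\int_\Gamma(\zeta_\Gamma+\pi_\Gamma(z))v=(\mu^s,v)_{\mathcal H}\quad\text{for all }v\in\mathcal V. \tag{2.3}
$$

Our first result contains [6, Thm. 2.4] and [7, Thm. 2.4].

**Theorem 2.2.** *Assume (A1)–(A5) and $u\in L^2(0,+\infty;L^3(\Omega)^3)$. Then $\emptyset\ne\omega\subseteq\mathcal S$, the energy has a constant value $E_\infty$ on $\omega$, and*
$$
E(\rho(t))\to E_\infty\quad\text{and}\quad \operatorname{dist}_{\mathcal V}(\rho(t),\omega)\to0\quad\text{as }t\to+\infty. \tag{2.4}
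$$

In the second result, summability is replaced by the mere bound
$$
\sup_{t\ge0}\int_t^{t+1}\|u\|_3^2<+\infty, \tag{2.5}
$$
and the potentials are smooth in the following sense:
$$
D(\beta)\text{ and }D(\beta_\Gamma)\text{ are open},\qquad f\in C^\infty(D(\beta)),\qquad f_\Gamma\in C^\infty(D(\beta_\Gamma)). \tag{2.6}
$$

**Theorem 2.3.** *Assume (A1)–(A5), (2.5) and (2.6). Suppose that $f(r)/r^2\to+\infty$ as $|r|\to+\infty$, or that the trajectory is bounded in $\mathcal H$. Then the trajectory is bounded in $\mathcal V$, so that $\omega\neq\emptyset$. Consider the condition*
$$
\lim_{t\to+\infty}\int_t^{t+s}\!\!\int_\Omega\rho u\cdot\nabla v=0\quad\text{for all }s\in(0,1]\text{ and }v\in\mathcal V. \tag{2.7}
$$

*(a) If (2.7) holds, then $\omega\subseteq\mathcal S$ and $E$ has a constant value $E_\infty$ on $\omega$.*

*(b) Condition (2.7) holds if $u(t+\cdot)\to0$ weakly in $L^2(0,1;L^3(\Omega)^3)$. If this convergence is strong, then (2.4) holds as well.*

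*(c) If $\tau_\Omega=\tau_\Gamma=0$, then $\omega\subseteq\mathcal S$ implies (2.7).*

The third result shows that the exponent in Theorem 2.2 is optimal and that (2.6) cannot be omitted from Theorem 2.3.

**Theorem 2.4.** *Let $2<p<+\infty$, $\tau_\Omega=\tau_\Gamma=0$ and $f(r)=|r|$. There exist a smooth bounded connected domain $\Omega$, a bounded potential $f_\Gamma\in C^1(\mathbb R)$ with Lipschitz derivative, a stationary initial datum $\rho_0\in\mathcal W$, and a velocity*
$$
u(x,t)=\sum_{i=1}^d\alpha_i(t)u_i(x),\qquad u_i\in C_c^\infty(\Omega)^3,\qquad \alpha_i\in C^\infty([0,+\infty))\cap W^{1,p}(0,+\infty),
$$
*such that (A1)–(A5) hold, the trajectory is bounded in $\mathcal V$, and $\omega\not\subseteq\mathcal S$.*

**Remark 2.5.** Theorem 2.3 covers the pairs $(f,f_\Gamma)=(f_{reg},f_{reg})$, $(f_{log},f_{log})$ and $(f_{reg},f_{log})$. It applies, for instance, to $u=u_0(x)/\ln(2+t)$ and to $u=\sin(t^2)u_0(x)$, for any solenoidal tangent field $u_0\in L^3(\Omega)^3$. No separation property of the time-dependent solution is used.

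**Remark 2.6.** In Theorem 2.4, $u(t)$ tends to zero uniformly together with all its space derivatives. The graph $\beta_\Gamma$ is single-valued, so the potentials satisfy every structural assumption of [7]. Both $\Omega$ and $f_\Gamma$ depend on $p$. For $f=f_\Gamma=f_{2obs}$, Theorem 2.2 applies, but we do not know whether its exponent is optimal for this particular pair. We make no claim that $\omega$ is a singleton.

We close the section with some tools. The subspaces of zero mean are denoted by $\mathcal W_0,\mathcal V_0,\mathcal H_0$ and $\mathcal V_{*0}\subset\mathcal V^*$. For $z\in\mathcal V_{*0}$, let $\mathcal Nz\in\mathcal V_0$ solve $\mathfrak a(\mathcal Nz,v)=\langle z,v\rangle$ for all $v\in\mathcal V$. Then $(z,z')_*:=\langle z,\mathcal Nz'\rangle$ is an equivalent inner product on $\mathcal V_{*0}$, and
$$
\|v\|_{\mathcal H}^2\le\mathfrak a(v)^{1/2}\|v\|_*\quad\text{for }v\in\mathcal V_0. \tag{2.8}
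$$
By [5, Lem. 3.1], if $z\in\mathcal V$ and $\mathfrak a(z,\cdot)$ is represented by an element of $\mathcal H$, then $z\in\mathcal W$ and that element is $(-\Delta z,\partial_\nu z-\Delta_\Gamma z)$. In particular, $\mathcal S\subset\mathcal W\subset C^0(\overline\Omega)$. The letter $c$ denotes positive constants, independent of time, whose value may change at each occurrence.

## 3. Longtime behavior

Here we prove Theorems 2.2 and 2.3. After adding constants to the potentials, we may assume that $f,f_\Gamma\ge0$ and $E\ge1+\mathfrak a/2$.

**Gradient structure.** Let $X$ be the completion of $\mathcal V_0$ for the Hilbert norm
$$
\|v\|_X^2:=\|v\|_*^2+\tau_\Omega\|v\|_{L^2(\Omega)}^2+\tau_\Gamma\|v\|_{L^2(\Gamma)}^2 .
$$
The map $v\mapsto(v,\tau_\Omega^{1/2}v,\tau_\Gamma^{1/2}v_{|\Gamma})$ identifies $X$ with a closed subspace of $\mathcal V_{*0}\times\mathcal H$. Hence $\rho-m_0\in H^1(0,T;X)$. In the pure case, $X=\mathcal V_{*0}$.

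We regard $E$ as a functional on $m_0+X$, equal to $+\infty$ outside $m_0+\mathcal V_0$. Its sublevels are bounded and weakly closed in $\mathcal V$, hence compact in $m_0+X$. On each of them, convergence in $X$, convergence in $\mathcal H$ and weak convergence in $\mathcal V$ coincide.

By (2.8), $E+\frac\Lambda2\|\cdot-m_0\|_X^2$ is convex for $\Lambda:=L_\pi^2+1$. We write $g\in\partial E(z)$ if $g\in X$, $E(z)<+\infty$ and
$$
E(y)\ge E(z)+(g,y-z)_X-\tfrac\Lambda2\|y-z\|_X^2\quad\text{for all }y\in m_0+X. \tag{3.1}
$$

For $v\in\mathcal V_0$, test (2.1) by $\mathcal Nv$ and (2.2) by $v$, and add. The chemical potential cancels, and we get
$$
(\rho',v)_X+\mathfrak a(\rho,v)+\int_\Omega(\zeta+\pi(\rho))v+\int_\Gamma(\zeta_\Gamma+\pi_\Gamma(\rho))v=\int_\Omega\rho u\cdot\nabla\mathcal Nv=:(F,v)_X. \tag{3.2}
$$
Here $\|F\|_X^2\le\|\rho\|_6^2\|u\|_3^2\le c\|u\|_3^2E(\rho)$, and (3.2) shows that $g:=F-\rho'\in\partial E(\rho)$ almost everywhere.

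We use the chain rule [2, Lemme 3.3]: a proper convex lower semicontinuous functional is absolutely continuous along an $H^1$ curve that admits an $L^2$ selection of subgradients, and the usual differentiation formula holds. It yields $\frac d{dt}E(\rho)=(g,F-g)_X$, whence
$$
\frac d{dt}E(\rho)+\frac12\|g\|_X^2\le\frac12\|F\|_X^2\le c\|u\|_3^2E(\rho). \tag{3.3}
$$

We also have $\mathcal S=\{z:0\in\partial E(z)\}$. The inclusion $\subseteq$ is immediate. Conversely, let $0\in\partial E(z)$, and consider the solution with $\rho_0=z$ and $u=0$. By (3.1), $\frac d{dt}\|\rho-z\|_X^2\le2\Lambda\|\rho-z\|_X^2$, so $\rho\equiv z$. Then $\mu$ is constant in space by (2.1), and (2.2) becomes (2.3).

**A continuous Lyapunov functional.** Set
$$
\Phi(z):=\min_y\{E(y)+\Lambda\|y-z\|_X^2\}.
$$
Completing the square reduces $\Phi$ to the Moreau–Yosida regularization of a convex functional. Thus the minimizer $Pz$ is unique, $\Phi$ is of class $C^1$, and $\nabla\Phi(z)=2\Lambda(z-Pz)\in\partial E(Pz)$ is Lipschitz continuous in $z$.

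Adding the inequalities (3.1) at $z$ and at $Pz$ gives
$$
(g,\nabla\Phi(z))_X\ge\tfrac12\|\nabla\Phi(z)\|_X^2\quad\text{for every }g\in\partial E(z).
$$
Therefore $\mathcal S=\{\nabla\Phi=0\}$, and $\Phi=E$ on $\mathcal S$. Moreover, $\varphi(t):=\Phi(\rho(t))$ satisfies
$$
\varphi'+\tfrac12\|\nabla\Phi(\rho)\|_X^2\le(\nabla\Phi(\rho),F)_X. \tag{3.4}
$$

**Lemma 3.1.** *Assume (2.5). If $f(r)/r^2\to+\infty$ as $|r|\to+\infty$, or if $\rho-m_0$ is bounded in $X$, then $E(\rho)$ is bounded.*

*Proof.* In both cases, $\|\rho-m_0\|_X^2\le\varepsilon E(\rho)+c_\varepsilon$ for every $\varepsilon>0$. In the first case this follows from the growth of $f$ and the trace inequality $\|v\|_{L^2(\Gamma)}^2\le\varepsilon\|\nabla v\|_2^2+c_\varepsilon\|v\|_2^2$.

Take $y=m_0$ in (3.1). Young's inequality then shows that $\frac12\|g\|_X^2\ge KE(\rho)-c_K$ for every $K>0$. Hence (3.3) gives
$$
\frac d{dt}E(\rho)\le(c\|u\|_3^2-K)E(\rho)+c_K.
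$$
By (2.5), the claim follows on choosing $K$ large. ∎

**Lemma 3.2.** *Assume (2.5), and let $E(\rho)$ be bounded. Then $F,g,\rho'$ are bounded in $L^2(t,t+1;X)$ uniformly in $t$, and $\rho$ is uniformly continuous in $X$. Suppose in addition that*
$$
\varphi(t)\to E_\infty\quad\text{and}\quad\int_t^{t+1}\|\nabla\Phi(\rho)\|_X^2\to0 \tag{3.5}
$$
*for some $E_\infty\in\mathbb R$. Then $\omega\subseteq\mathcal S$ and $E=E_\infty$ on $\omega$. If also $\int_t^{t+1}\|u\|_3^2\to0$, then (2.4) holds.*

*Proof.* The first assertion follows from (3.3). Since $\nabla\Phi(\rho)$ is uniformly continuous, (3.5) implies $\nabla\Phi(\rho(t))\to0$. This proves the second assertion.

By compactness, $\delta(t):=\operatorname{dist}_X(\rho(t),\omega)\to0$. By (3.1), $E(\rho)\le E_\infty+\|g\|_X\delta+\Lambda\delta^2/2$. By (3.3),
$$
E(\rho(t))\le\int_{t-1}^tE(\rho)+\frac12\int_{t-1}^t\|F\|_X^2 .
$$
Under the last assumption of the lemma, it follows that $\limsup E(\rho(t))\le E_\infty$.

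Now let $\rho(t_k)\to z\in\omega$ weakly in $\mathcal V$. Both $\mathfrak a/2$ and $E-\mathfrak a/2$ are weakly lower semicontinuous, and $E(z)=E_\infty$. Hence $E(\rho(t_k))\to E_\infty$ and $\mathfrak a(\rho(t_k))\to\mathfrak a(z)$. The convergence is therefore strong, and (2.4) follows. ∎

**Proof of Theorem 2.2.** Gronwall's lemma applied to (3.3) bounds $E(\rho)$. Thus $\omega\neq\emptyset$ and $F\in L^2(0,+\infty;X)$. By (3.4), $\varphi'+\frac14\|\nabla\Phi(\rho)\|_X^2\le\|F\|_X^2$. Since $\varphi$ is bounded from below, (3.5) holds, and Lemma 3.2 applies. ∎

For Theorem 2.3 we need information on the stationary values of the energy.

**Lemma 3.3.** *Assume (2.6). Every $z\in\mathcal S$ satisfies $z(\overline\Omega)\subset D(\beta)$, $z(\Gamma)\subset D(\beta_\Gamma)$ and $\partial E(z)=\{0\}$. Moreover, $E(\mathcal S)$ has Lebesgue measure zero.*

*Proof.* Let $K$ bound $|\mu^s-\pi(z)|$ and $|\mu^s-\pi_\Gamma(z)|$. Let $\psi\ge0$ solve $-\Delta\psi=1$ with $\psi_{|\Gamma}=0$.

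If $\sup D(\beta_\Gamma)$ is finite, then $\beta_\Gamma$ tends to $+\infty$ there. Choose $k\in D(\beta_\Gamma)$, $k>0$, with $\beta_\Gamma(k)>K(1+\|\partial_\nu\psi\|_\infty)$. Testing (2.3) by $v=(z-k-K\psi)^+$ gives
$$
\mathfrak a(v)=\int_\Omega(\mu^s-\pi(z)-\beta(z)-K)v+\int_\Gamma(\mu^s-\pi_\Gamma(z)-\beta_\Gamma(z)-K\partial_\nu\psi)v .
$$
The first integrand is nonpositive, and the second is negative where $v>0$. Hence $z\le k$ on $\Gamma$.

If $\sup D(\beta)$ is finite, then so is $\sup D(\beta_\Gamma)$. Choose $k'\ge k$ in $D(\beta)$ with $\beta(k')>K$. Testing by $(z-k')^+$ gives $z\le k'$ in $\Omega$. The lower endpoints are treated in the same way.

Thus $\mathcal S$ lies in the open set $\mathcal O$ of those $z\in m_0+\mathcal W_0$ with $z(\overline\Omega)\subset D(\beta)$ and $z(\Gamma)\subset D(\beta_\Gamma)$. On $\mathcal O$, the energy is of class $C^\infty$, and $E'(z)v=(\Psi(z),v)_{\mathcal H}$ with a $C^\infty$ map $\Psi:\mathcal O\to\mathcal H_0$. We have $\mathcal S=\Psi^{-1}(0)$. Since $\mathcal W_0$ is dense in $X$, (3.1) implies $\partial E(z)=\{0\}$ on $\mathcal S$.

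Let $\Pi$ be the finite-rank spectral projection of $\mathcal N^{-1}$ in $\mathcal H_0$ associated with the eigenvalues not exceeding $L_\pi+1$. For $v\in\mathcal V_0\cap\ker\Pi$,
$$
\mathfrak a(v)+\int_\Omega f''(z)v^2+\int_\Gamma f_\Gamma''(z)v^2\ge\frac{\mathfrak a(v)}{L_\pi+1}.
$$
By the Lax–Milgram lemma and elliptic regularity, $(\mathrm{Id}-\Pi)\Psi'(z)$ is an isomorphism from $\mathcal W_0\cap\ker\Pi$ onto $\ker\Pi$. The implicit function theorem shows that $\{(\mathrm{Id}-\Pi)\Psi=0\}$ is a finite-dimensional $C^\infty$ submanifold of the separable space $m_0+\mathcal W_0$. Every element of $\mathcal S$ is a critical point of the restriction of $E$ to this manifold. The classical Morse–Sard theorem, applied in countably many charts, concludes the proof. ∎

**Proof of Theorem 2.3.** By Lemma 3.1, the trajectory lies in a sublevel $\mathcal K$ of $E$. By Lemma 3.2 and Ascoli's theorem, the translates $\rho(t+\cdot)$ are relatively compact in $C^0([0,1];\mathcal H)$. The translates of $\rho u$ are bounded in $L^2(0,1;L^2)$, and $\mathcal N(\mathcal V_0)$ is dense in $\mathcal V_0$. Hence (2.7) is equivalent to
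$$
F(t+\cdot)\to0\quad\text{weakly in }L^2(0,1;X). \tag{3.6}
$$

*Part (a).* The translates of $\nabla\Phi(\rho)$ are relatively compact in $C^0([0,1];X)$. Thus (3.4) and (3.6) give, for each fixed $s\in(0,1]$,
$$
\limsup_{t\to+\infty}\Big(\varphi(t+s)-\varphi(t)+\frac12\int_t^{t+s}\|\nabla\Phi(\rho)\|_X^2\Big)\le0. \tag{3.7}
$$

Suppose that $\liminf\varphi<\limsup\varphi$. By Lemma 3.3, some number $e_*$ strictly between these values does not belong to $\Phi(\mathcal S)$. By compactness, there is $\varepsilon>0$ such that $\liminf\varphi<e_*-\varepsilon$ and $\|\nabla\Phi\|_X\ge\varepsilon$ on $\mathcal K\cap\{|\Phi-e_*|\le\varepsilon\}$. Choose $s\in(0,1]$ so that $\varphi$ oscillates by at most $\varepsilon$ on intervals of length $s$.

There are arbitrarily large times $t_0$ with $\varphi(t_0)<e_*-\varepsilon$. Let $t_1$ be the first later time at which $\varphi=e_*$. Then $t_1-s>t_0$, so $\varphi(t_1-s)<\varphi(t_1)$. The bracket in (3.7), evaluated at $t=t_1-s$, is therefore at least $s\varepsilon^2/2$, a contradiction.

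Hence $\varphi$ converges. Now (3.7) yields (3.5), and Lemma 3.2 applies.

*Part (b).* For smooth $v$, (2.7) follows from the weak convergence of the translates of $u$ and the compactness of those of $\rho$. It extends to $v\in\mathcal V$ by density. The last assertion follows from Lemma 3.2.

*Part (c).* Let $t_k\to+\infty$. Along a subsequence, $\rho(t_k+\cdot)\to\bar\rho$ in $C^0([0,1];\mathcal H)$, and the translates of $\rho'$, $u$ and $F$ converge weakly to $\bar\rho'$, $\bar u$ and $\bar F$. Here $(\bar F,v)_*=\int_\Omega\bar\rho\bar u\cdot\nabla\mathcal Nv$. We must show that $\bar F=0$.

Maximal monotone operators are strongly–weakly closed, so $\bar F-\bar\rho'\in\partial E(\bar\rho)$ almost everywhere. Since $\bar\rho$ takes values in $\omega\subseteq\mathcal S$, Lemma 3.3 gives $\bar\rho'=\bar F$. Fix $0\le s_1<s_2\le1$ and put $w:=\bar\rho(s_2)-\bar\rho(s_1)$. As the viscosities vanish,
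$$
\int_\Omega wv+\int_\Gamma wv=-\int_{s_1}^{s_2}\!\!\int_\Omega(\bar u\cdot\nabla\bar\rho)\,v\quad\text{for all }v\in C^\infty(\overline\Omega).
$$
This is an identity between measures on $\overline\Omega$. Separating its singular and absolutely continuous parts, we obtain
$$
w_{|\Gamma}=0,\qquad \partial_t\bar\rho=-\bar u\cdot\nabla\bar\rho\quad\text{in }L^2(0,1;L^{6/5}(\Omega)).
$$

Consequently, $\int_\Omega\theta(\bar\rho)$ is constant in time for every $\theta\in C^1(\mathbb R)$ with bounded derivative. Choose $\theta=f'$ on the compact ranges of $\bar\rho(s_1)$ and $\bar\rho(s_2)$. Testing (2.3) by $1$ then shows that these two states have the same $\mu^s$.

Subtracting their boundary equations gives $\partial_\nu w=0$. Subtracting their bulk equations gives $|\Delta w|\le c|w|$. The extension of $w$ by zero thus belongs to $H^2(\mathbb R^3)$ and satisfies the same inequality. By the unique continuation theorem, an $H^2$ solution of this inequality that vanishes on an open set vanishes identically (see, e.g., [9]). Hence $w=0$, so $\bar F=\bar\rho'=0$. This proves (3.6). ∎

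## 4. Optimality of the summability exponent

This section contains the proof of Theorem 2.4. The idea is as follows. The order parameter is concentrated in thin layers around spherical holes, and the masses of the layers approximately follow a finite-dimensional gradient flow. The energy of each layer is a staircase with ramps of infinitely many sizes. The domain couples the layers in such a way that $n$ of them, descending small ramps, push another one up a larger ramp. By iteration, the velocity has to work only on arbitrarily small ramps, which is cheap in $L^p$ for $p>2$.

**Parameters.** For an integer $n$, set
$$
\vartheta:=8/\sqrt n,\qquad\lambda:=64\vartheta,\qquad\eta:=\vartheta^2/16,\qquad d:=2^n .
$$
Since $p>2$, we can fix $n$ so large that
$$
\lambda\le1/8\quad\text{and}\quad4n\lambda^p<1. \tag{4.1}
$$
Identify $\{1,\dots,d\}$ with $\{0,1\}^n$, and put $M_{ij}:=(-\vartheta)^{\operatorname{dist}(i,j)}$, where $\operatorname{dist}$ is the Hamming distance. The matrix $M$ is the $n$-th tensor power of $\begin{pmatrix}1&-\vartheta\\-\vartheta&1\end{pmatrix}$, so it is positive definite. On $\mathbb R^d$, the symbol $|\cdot|$ denotes the maximum norm, and $|\cdot|_1,|\cdot|_2$ have their usual meaning.

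**The domain.** We consider domains whose complement contains $d+1$ disjoint closed balls of a common radius $R$, whose boundary spheres $\Gamma_0,\dots,\Gamma_d$ are components of $\Gamma$. Let $\sigma_j:=(0,\chi_{\Gamma_j}/|\Gamma_j|)\in\mathcal H$ be the uniform probability on $\Gamma_j$.

**Lemma 4.1.** *A smooth bounded connected domain of this type, and a number $\gamma>0$, can be chosen so that the matrix with entries $\gamma(\sigma_i-\sigma_0,\sigma_j-\sigma_0)_*$ is arbitrarily close to $M^{-1}$.*

*Proof.* Write $M^{-1}=B^TB$ and $\sigma_q:=\sum_{j=1}^dq_j(\sigma_j-\sigma_0)$. By polarization, it suffices to make $\gamma\|\sigma_q\|_*^2$ close to $|Bq|_2^2$ for finitely many $q\neq0$.

*Step 1: chambers and tubes.* In the box $(-4,4d+2)\times(-2,2)^2$, take the closed unit balls centered at $(4j,0,0)$, $0\le j\le d$. Fix $-1<z_1^0<\dots<z_d^0<1$. For a small $\kappa>0$, there are smooth functions $-1<z_1<\dots<z_d<1$ of $x_1$ with
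$$
z_k=z_k^0\ \text{ for }x_1\le3/2,\qquad z_k=z_k^0+2\kappa B_{kj}\ \text{ for }|x_1-4j|\le3/2,\quad 1\le j\le d.
$$
Call the graph $x_3=z_k(x_1)$ the $k$-th wall. The fraction of a unit sphere below height $z$ is $(1+z)/2$. Thus the mass of $\sigma_q$ below the $k$-th wall is $\kappa(Bq)_k$.

Take disjoint closed axis-parallel cubes of a small side $l$, centered at the points $(-3,0,z_k^0)$. Removing the balls, walls and cubes from the box leaves connected Lipschitz chambers $U_0,\dots,U_d$, numbered from below. Join $U_{k-1}$ to $U_k$ by a vertical tube $T_k$ through the $k$-th cube, with a square cross-section of side $\varepsilon<l$. Finally, add open collars of width $\varrho$ around the balls. The resulting set $U$ is open and connected. Define
$$
N_U(q):=\sup\Big\{\langle\sigma_q,v\rangle:\ v\in H^1_{loc}(U),\ \int_U|\nabla v|^2\le1\Big\}.
$$

Let $v$ be admissible, with mean value $v_k$ on $U_k$. The Poincaré and trace inequalities bound $v-v_k$ in $L^4(\partial U_k)$, independently of $\varepsilon$ and $\varrho$. Summation by parts gives
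$$
\langle\sigma_q,v\rangle\le\kappa\sum_{k=1}^d(Bq)_k(v_{k-1}-v_k)+c .
$$
Comparing $v_{k-1}$ and $v_k$ with the averages of $v$ over the ends of $T_k$, we get
$$
|v_{k-1}-v_k|\le l^{1/2}\varepsilon^{-1}\|\nabla v\|_{L^2(T_k)}+c\varepsilon^{-1/2}.
$$
Therefore $N_U(q)\le\kappa l^{1/2}\varepsilon^{-1}|Bq|_2+c\varepsilon^{-1/2}$.

Conversely, let $v$ be constant on the chambers, with $v_{k-1}-v_k=(Bq)_k$, and affine along the tubes. Its Dirichlet integral over the chambers and tubes is $\varepsilon^2l^{-1}|Bq|_2^2$, and $\langle\sigma_q,v\rangle=\kappa|Bq|_2^2$. The walls meet the spheres along circles, which have zero capacity. Multiply $v$ by a logarithmic cutoff that vanishes near these circles. This changes both quantities arbitrarily little, and the product belongs to $H^1(U)$ once $\varrho$ is small. Hence
$$
\liminf_{\varrho\to0}N_U(q)\ge\kappa l^{1/2}\varepsilon^{-1}|Bq|_2.
$$
Choosing first $\varepsilon$ and then $\varrho$ small, we make $\varepsilon^2\kappa^{-2}l^{-1}N_U(q)^2$ arbitrarily close to $|Bq|_2^2$.

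*Step 2: smoothing.* The union of $U$ and the closed balls is open and connected. Exhaust it by increasing smooth connected domains containing the balls, and remove the balls again. This gives smooth connected domains $U^k\uparrow U$. By restriction, $N_{U^k}(q)$ is nonincreasing and at least $N_U(q)$. The maximizers, normalized to have zero mean on $U^1$, have a subsequence that converges weakly in $H^1(U^j)$ for every $j$. Its limit is admissible for $N_U(q)$. Thus $N_{U^k}(q)\to N_U(q)$.

*Step 3: dilation.* For $\Omega:=RU^k$, scaling gives
$$
R\|\sigma_q\|_*^2=\sup_v\frac{\langle\sigma_q,v\rangle^2}{\int_{U^k}|\nabla v|^2+R^{-1}\int_{\partial U^k}|\nabla_\Gamma v|^2}.
$$
Since smooth functions are dense in $H^1(U^k)$, this tends to $N_{U^k}(q)^2$ as $R\to+\infty$. We take $k$ and then $R$ large, and set $\gamma:=R\varepsilon^2\kappa^{-2}l^{-1}$. ∎

**A family of layers.** Let $P_j$ be the center of $\Gamma_j$. For $b>R$ and $r\ge R$, put
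$$
\phi_b(r):=\frac{((b-r)^+)^2(r+2b)}{6r},\qquad\text{so that}\qquad\partial_b\phi_b(r)=\frac{b(b-r)^+}r .
$$
As a radial function, $\phi_b$ is of class $C^{1,1}$ and satisfies $\Delta\phi_b=\chi_{\{r<b\}}$. Its total mass, bulk plus surface, is a smooth function of $b$ with positive derivative.

Given $b_*>R$, let $b(s)$ be the radius for which this mass exceeds that of $\phi_{b_*}$ by $s$. Put $Y_j(s):=\phi_{b(s)}(|\cdot-P_j|_2)$. For small $\xi\in\mathbb R^d$, set
$$
\xi_0:=-\sum_{j=1}^d\xi_j,\qquad Y(\xi):=\sum_{j=0}^dY_j(\xi_j),\qquad e_j(\xi):=\partial_jY(\xi)=Y_j'(\xi_j)-Y_0'(\xi_0).
$$
The mean value $m_0$ of $Y(\xi)$ is independent of $\xi$. The explicit formulas show that $Y$ is of class $C^1$ into $\mathcal V$ and of class $C^2$ into $\mathcal H$, and that $e_j(\xi)^2\le cY(\xi)$ pointwise.

As $b_*\downarrow R$, we have $Y_j'(0)\to\sigma_j$ in $\mathcal H$. By Lemma 4.1, we can fix $\Omega$, $\gamma$ and $b_*$ so that the matrix $G_{ij}:=(e_i(0),e_j(0))_*$ is invertible and
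$$
|\gamma^{-1}(G^{-1})_{ij}-M_{ij}|\le\eta/2\quad\text{for all }i,j. \tag{4.2}
$$
We take the layers $A_j:=\{R<|x-P_j|_2<b_*\}$ so thin that their closures are disjoint, meet no other component of $\Gamma$, and have a connected complement in $\Omega$.

The boundary value $\bar y(s):=\phi_{b(s)}(R)$ is positive and smooth, with $\bar y'>0$. Fix a small $s_0>0$ and a function $g_0\in C_c^\infty(\mathbb R)$, supported in $(0,+\infty)$, with $g_0(\bar y(s))=\partial_r\phi_{b(s)}(R)$ for $|s|\le s_0$. Since $\partial_\nu=-\partial_r$ on $\Gamma_j$, we obtain, for small $\xi$,
$$
\mathfrak a(Y(\xi),v)+\int_\Omega\chi_\xi v+\int_\Gamma g_0(Y(\xi))v=0\quad\text{for all }v\in\mathcal V, \tag{4.3}
$$
where $\chi_\xi:=\chi_{\{Y(\xi)>0\}}\in\operatorname{sign}Y(\xi)$.

By the implicit function theorem, every $\rho$ near $Y(0)$ in $m_0+\mathcal V_{*0}$ has a unique representation
$$
\rho=Y(\xi)+w,\qquad (w,e_j(\xi))_*=0\quad(1\le j\le d), \tag{4.4}
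$$
with small $\xi$ and $w$, and these depend on $\rho$ in a $C^1$ way. If $w\in\mathcal V_0$ and $\zeta\in\operatorname{sign}\rho$, we write
$$
\mathcal R(v):=\mathfrak a(w,v)+\int_\Omega(\zeta-\chi_\xi)v+\int_\Gamma\big(g_0(\rho)-g_0(Y(\xi))\big)v,\qquad\mathcal D:=\mathcal R(w).
$$

**Lemma 4.2.** *There is $c_0>0$ with the following property. For every $\varepsilon>0$ there exists $\delta>0$ such that $|\xi|\le\delta$ and $\|w\|_*\le\delta$ imply*
$$
\mathcal D\ge c_0\,\mathfrak a(w)\quad\text{and}\quad|\mathcal R(e_j(\xi))|\le\varepsilon\sqrt{\mathcal D}\quad(1\le j\le d).
$$

*Proof.* On the functions $z\in\mathcal V$ that vanish outside the layers $A_j$, consider
$$
Q(z):=\mathfrak a(z)+\int_\Gamma g_0'(Y(0))z^2.
$$
Differentiating the definition of $g_0$ gives $g_0'(\bar y(0))=-b_*/(R(b_*-R))$. Along almost every ray in $A_j$, the Cauchy–Schwarz inequality gives
$$
z(R)^2\le\Big(\frac1R-\frac1{b_*}\Big)\int_R^{b_*}|\partial_rz|^2r^2\,dr,
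$$
with equality only for multiples of $1/r-1/b_*$. Hence $Q\ge0$, and its kernel is spanned by $Y_0'(0),\dots,Y_d'(0)$. The elements of this kernel with zero mean are the linear combinations of the $e_j(0)$.

The claim is trivial if $w=0$. Consider a sequence $(\xi^k,w_k,\zeta_k)$ as above, with $\xi^k\to0$, $w_k\ne0$ and $\|w_k\|_*\to0$. Put
$$
N_k^2:=\mathfrak a(w_k)+\int_\Omega(\zeta_k-\chi_{\xi^k})w_k,
$$
where the integrand is nonnegative by monotonicity. It suffices to show that, along a subsequence,
$$
\lim\mathcal D_k/N_k^2>0\quad\text{and}\quad\mathcal R_k(e_j(\xi^k))/N_k\to0. \tag{4.5}
$$

We may assume that $N_k\to N\in[0,+\infty]$ and that $z_k:=w_k/N_k\to z$ weakly in $\mathcal V_0$ and strongly in $\mathcal H$. If $N>0$, then $z=0$. If $N=0$, then $\int_{\{Y(\xi^k)=0\}}|z_k|\le N_k\to0$. In both cases, $z$ vanishes outside the layers, $(z,e_j(0))_*=0$ for all $j$, and
$$
\frac{g_0(Y(\xi^k)+w_k)-g_0(Y(\xi^k))}{N_k}\to g_0'(Y(0))z\quad\text{in }L^2(\Gamma).
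$$
Thus $\mathcal D_k/N_k^2\to1+\int_\Gamma g_0'(Y(0))z^2$. This limit equals $1$ if $z=0$. Otherwise it is at least $Q(z)>0$, because $\mathfrak a(z)\le1$. This proves the first part of (4.5).

The first and third terms of $\mathcal R_k(e_j(\xi^k))/N_k$ converge together to the bilinear form $Q(z,e_j(0))$, which is zero. The integrand of the second term vanishes outside $O_k:=\{0<Y(\xi^k)\le|w_k|\}$. On $O_k$ we have $e_j(\xi^k)^2\le c|w_k|$. Hence
$$
\int_\Omega|\zeta_k-\chi_{\xi^k}|\,|e_j(\xi^k)|\le c\min\{1,|O_k|^{1/2}N_k\}.
$$
If $N=+\infty$, this is $o(N_k)$. If $N<+\infty$, then $w_k\to0$ in $\mathcal H$ by (2.8). So $|O_k|\to0$, and the same conclusion holds. ∎

The next lemma shows that stirring can change the masses in every direction.

**Lemma 4.3.** *There exist solenoidal fields $u_1,\dots,u_d\in C_c^\infty(\Omega)^3$ such that $\int_\Omega Y(0)u_i\cdot\nabla\mathcal Ne_j(0)=G_{ij}$ for all $i,j$.*

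*Proof.* Otherwise, there is a nonzero $e=\sum_{j=0}^dq_jY_j'(0)$ of zero mean such that $v:=\mathcal Ne$ satisfies $\int_\Omega Y(0)\operatorname{curl}\Theta\cdot\nabla v=0$ for all $\Theta\in C_c^\infty(\Omega)^3$. Since $\Delta v$ is bounded, $v\in C^1(\Omega)$. It follows that $\nabla Y(0)\times\nabla v=0$, so $v$ is radial in each $A_j$.

In the connected set $\Omega':=\Omega\setminus\bigcup_j\overline{A_j}$, the function $v$ is harmonic. Its Cauchy data on the outer sphere of $A_j$ are constant. By uniqueness for the Cauchy problem and analyticity, $v=a_j+a_j'/|x-P_j|_2$ throughout $\Omega'$, with constants $a_j,a_j'$. This holds for every $j$, and the centers are distinct. Hence $v$ is constant in $\Omega'$.

Test $\mathfrak a(v,\cdot)=(e,\cdot)_{\mathcal H}$ by a cutoff that equals $1$ near $\overline{A_j}$ and vanishes outside a slightly larger layer. We find $q_j=0$ for every $j$, a contradiction. ∎

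From now on, $u=\sum_i\alpha_i(t)u_i$ with a smooth function $\alpha$.

**The boundary potential.** Let $\ell>0$ be small. We call $[2\ell,3\ell]$ the *cell* of generation $0$, and $[\ell,2\ell]$ and $[3\ell,4\ell]$ the *terraces* of generation $0$. For $k\ge1$, each cell of generation $k-1$ is divided, from left to right, into five intervals of generation $k$:
$$
\text{cell},\quad\text{lower terrace},\quad\text{ramp},\quad\text{upper terrace},\quad\text{cell}.
$$
The cells have length $\ell\lambda^k$, the ramp has length $L_k:=\ell\lambda^{k-1}/(100n)$, and the two terraces have equal lengths. Ramps are open and terraces are closed. We have $L_k\le\ell\lambda^k$, and
$$
\text{every terrace of generation}\le k\text{ has length at least }\max\{33nL_k,\,2\ell\lambda^k\}. \tag{4.6}
$$

Let $h(s)$ be the distance from $s$ to the complement of the union of all ramps. Then $h\ge0$ is $1$-Lipschitz, is supported in $[2\ell,3\ell]$, and vanishes on the terraces. We write $h(\xi):=(h(\xi_j))_{j=1}^d$. Define $g_1$ by
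$$
g_1(\bar y(s)):=\frac{h(s)}{4\pi R^2\,\bar y'(s)}\quad\text{for }|s|\le s_0,
$$
and by $g_1:=0$ elsewhere. Its Lipschitz constant is bounded independently of $\ell$. For $\xi\in[0,5\ell]^d$ we have $h(\xi_0)=0$, and therefore
$$
\int_\Gamma g_1(Y(\xi))e_j(\xi)=h(\xi_j). \tag{4.7}
$$

For a small $\varepsilon>0$, we take
$$
f(r):=|r|,\qquad f_\Gamma(r):=\int_0^r(g_0+\varepsilon g_1).
$$
Then (A1)–(A3) hold with $\widehat\pi=0$ and $\widehat\pi_\Gamma(r)=-L_\pi r^2/2$, where $L_\pi$ is a Lipschitz constant of $f_\Gamma'$. By (4.3), $Y(\xi)\in\mathcal S$ whenever $\xi\in[0,5\ell]^d$ and $h(\xi)=0$.

The remaining parameters are fixed in this order: first $\varepsilon$ small, then $\delta\le\varepsilon$ small enough for (4.4) and Lemma 4.2, and finally $\ell$ small compared with $\delta$. The constants $c$ below do not depend on these three parameters. We work in the open subset
$$
\mathcal T:=\{Y(\xi)+w\text{ as in (4.4)}:\ \xi\in(0,5\ell)^d,\ \|w\|_*<\delta\}
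$$
of $m_0+\mathcal V_{*0}$.

**The reduced dynamics.** Let $\rho$ be a solution with values in $\overline{\mathcal T}$, and let $|\alpha|\le\varepsilon$. By (3.2) and (4.3),
$$
(\rho',v)_*+\mathcal R(v)+\varepsilon\int_\Gamma g_1(\rho)v=\int_\Omega\rho u\cdot\nabla\mathcal Nv\quad\text{for all }v\in\mathcal V_0. \tag{4.8}
$$
Put
$$
H:=\varepsilon|h(\xi)|_1+|\alpha|_1,\qquad Z:=(\|w\|_*^2+H^2)^{1/2}.
$$
By Lemma 4.2, both $\|w\|_{\mathcal V}$ and $\|g_1(\rho)-g_1(Y(\xi))\|_{L^2(\Gamma)}$ are at most $c\sqrt{\mathcal D}$.

Take $v=w$ in (4.8). The orthogonality in (4.4) gives $\frac12\frac d{dt}\|w\|_*^2+\mathcal D\le cH\sqrt{\mathcal D}+c\varepsilon\mathcal D$. Hence
$$
\frac d{dt}\|w\|_*^2+\mathcal D\le cH^2. \tag{4.9}
$$

Next take $v=e_j(\xi)$. Differentiating the orthogonality relations, we find
$$
(\rho',e_j)_*=\sum_i\big[(e_i,e_j)_*-(w,\partial_ie_j)_*\big]\xi_i',
$$
and the matrix in brackets is $G+O(\delta)$. By Lemma 4.3, the right-hand side of (4.8) equals $(G\alpha)_j+O(|\alpha|(|\xi|+\sqrt{\mathcal D}))$. Lemma 4.2 and (4.7) therefore yield
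$$
|\xi'-\alpha+\varepsilon G^{-1}h(\xi)|\le c\varepsilon(H+\sqrt{\mathcal D}). \tag{4.10}
$$

In particular, $|H'|\le c(H+\sqrt{\mathcal D}+|\alpha'|)$. Together with (4.9), this gives
$$
(Z^2)'+\tfrac12\mathcal D\le cH(H+|\alpha'|).
$$
We also have $Z\sqrt{\mathcal D}\le c(\mathcal D+H^2)$ and $H\le Z$. Dividing by $Z$, we obtain a constant $c'>0$ such that
$$
Z'+c'\sqrt{\mathcal D}\le c(H+|\alpha'|)\quad\text{almost everywhere}. \tag{4.11}
$$
On the set $\{Z=0\}$, the left-hand side vanishes almost everywhere, so (4.11) holds there too.

Suppose now that $\alpha=0$ from a time $t_0$ on, and put $I(t):=\gamma\varepsilon\int_{t_0}^th(\xi)$. Since $h\ge0$, we have $|I(t)|_1=\gamma\int_{t_0}^tH$. Integrating (4.11) and (4.10), and using (4.2), we get
$$
Z(t)+c'\int_{t_0}^t\sqrt{\mathcal D}\le Z(t_0)+c|I(t)|_1, \tag{4.12}
$$
$$
|\xi(t)-\xi(t_0)+MI(t)|\le(\eta/2+c\varepsilon)|I(t)|_1+c\varepsilon Z(t_0). \tag{4.13}
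$$
If the solution stays in $\mathcal T$ and $I$ stays bounded, then $h(\xi)$ and $\xi'$ are summable. Thus $\xi$ converges and $H\to0$, and (4.9) gives $\|w\|_*\to0$. In this situation,
$$
\|\rho(t)-Y(\xi^\infty)\|_*\to0\quad\text{for some }\xi^\infty\text{ with }h(\xi^\infty)=0. \tag{4.14}
$$

Fix a nonnegative $\psi\in C_c^\infty(0,1)$ with integral $1$. We call the control $\alpha=\psi(t)q$ the *pulse* $q$.

**Lemma 4.4.** *Let $\xi^0\in[\ell,4\ell]^d$, $h(\xi^0)=0$ and $|q|\le\ell/4$. Start from $Y(\xi^0)$, apply the pulse $q$, and define $I$ with $t_0=1$. On $[0,1]$, and afterwards as long as $|I(t)|_1\le\ell/4$, the solution stays in $\mathcal T$. For these times $t\ge1$,*
$$
|\xi(t)-\xi^0-q+MI(t)|\le\eta\,(|q|+|I(t)|_1). \tag{4.15}
$$
*If $|I|_1\le\ell/4$ for all times, then (4.14) holds.*

*Proof.* We argue up to the exit time from $\mathcal T$. For $t\le1$, let $\Xi:=\max_{[0,t]}|\xi-\xi^0|$. Then $H+|\alpha'|\le c(|q|+\varepsilon\Xi)$ on $[0,t]$, and $Z(0)=0$. By (4.11) and (4.10),
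$$
Z(t)\le c(|q|+\varepsilon\Xi),\qquad\Big|\xi(t)-\xi^0-q\int_0^t\psi\Big|\le c\varepsilon(|q|+\Xi).
$$
For small $\varepsilon$, it follows that $\Xi\le2|q|$, $Z\le c|q|$ on $[0,1]$, and $|\xi(1)-\xi^0-q|\le c\varepsilon|q|$. Now (4.13) gives (4.15).

All entries of $M$ have modulus at most $1$. These bounds and (4.12) therefore give $|\xi-\xi^0|\le(1+\eta)\ell/2$ and $\|w\|_*\le c\ell\le\delta/2$. So the solution cannot leave $\mathcal T$. ∎

**The cost of a transition.** Let $z\in\mathcal T\cap\mathcal V$, and let $\xi\in[\ell,4\ell]^d$ satisfy $h(\xi)=0$. Define $\mathfrak c(z,\xi)$ as the infimum of the numbers $C$ with the following property. Every $\|\cdot\|_*$-neighborhood of $Y(\xi)$ can be reached from $z$ at some time $T\ge1$, along a trajectory in $\mathcal T$, by a control $\alpha\in C_c^\infty(0,T)^d$ with
$$
\int_0^T(|\alpha|^p+|\alpha'|^p)\le C .
$$
We abbreviate $\mathfrak c(Y(\xi^0),\xi)$ to $\mathfrak c(\xi^0,\xi)$. By definition, $\mathfrak c$ is lower semicontinuous in its second argument. It also satisfies
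$$
\mathfrak c(z,\xi)\le\mathfrak c(z,\xi^0)+\mathfrak c(\xi^0,\xi).
$$
Indeed, for a fixed bounded velocity, (3.2), (2.8) and monotonicity give $\frac d{dt}\|\rho_1-\rho_2\|_*^2\le c_u\|\rho_1-\rho_2\|_*^2$ for any two solutions. So a control for the second transition works for all initial states near $Y(\xi^0)$, and the first control can be chosen afterwards.

A *box of order $k$* is a product of $d$ terraces of generation at most $k$. Let $\xi^0$ be as in Lemma 4.4, and let $0<|\xi^1-\xi^0|\le\ell/4$. Suppose that the cube with center $\xi^1$ and radius $|\xi^1-\xi^0|/2$ lies in a box. We claim that
$$
\mathfrak c(\xi^0,\xi^1)\le c|\xi^1-\xi^0|^p. \tag{4.16}
$$
Apply the pulse $q=\xi^1-\xi^0$, whose cost is at most $c|q|^p$. As long as $I=0$, (4.15) keeps $\xi(t)$ strictly inside the cube, where $h=0$. Hence $I\equiv0$, and the limit in (4.14) satisfies $|\xi^\infty-\xi^1|\le\eta|q|$. Repeat the procedure from $\xi^\infty$. The costs form a geometric series, and lower semicontinuity gives (4.16).

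It follows that *the cost between any two points of the same box is zero*. For interior points, divide the segment joining them into $N$ equal parts. By (4.16), the total cost is $O(N^{1-p})$. A boundary point can be left by an arbitrarily short diagonal step, and it can be reached by lower semicontinuity. Thus the cost of passing from one box to another is well defined.

**Lemma 4.5.** *Let $k\ge1$. The following transitions have zero cost.*

*(a) In a box of order $k$, one coordinate passes from the upper to the lower terrace of a ramp of generation $k$. The other factors are unchanged.*

*(b) In a box of order $k+1$, a coordinate $i$ passes from the lower to the upper terrace of a ramp of generation $k$. At the same time, each of its $n$ neighbors in $\{0,1\}^n$ passes from the upper to the lower terrace of a ramp of generation $k+1$. The other factors are unchanged.*

*Proof.* Put $L:=L_k$ in case (a) and $L:=L_{k+1}$ in case (b). We may start with each moving coordinate at the endpoint of its ramp, and with every other coordinate at the midpoint of its terrace. Apply the pulse whose components are $-\iota$ for the descending coordinates and $0$ otherwise, where $0<\iota\le L/16$. Its cost tends to zero with $\iota$, so it suffices to show that the solution converges to a point of the required box.

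As long as $|I|_1\le4nL$, Lemma 4.4 applies and gives $|\xi-\xi^0|\le10nL$. By (4.6), the other coordinates then stay in their terraces, and their components of $I$ vanish. Each moving coordinate stays in the union of its ramp and the two adjacent terraces.

*Case (a).* Let $i$ be the moving coordinate and $y:=\xi_i^0-\xi_i$. By (4.15), $y\ge(\iota+I_i)/2$. Since $h(\xi_i)=0$ when $y\ge L$, we have $I_i\le2L$ for all times. The limit (4.14) satisfies $y>0$ and $h(\xi_i^\infty)=0$. Hence $\xi_i^\infty$ lies in the lower terrace.

*Case (b).* Let $J$ be the set of neighbors of $i$, and put
$$
x:=\xi_i-\xi_i^0,\qquad y_j:=\xi_j^0-\xi_j\quad(j\in J),\qquad S:=\sum_{j\in J}I_j .
$$
We claim that, for all $t\ge1$,
$$
I_i\le\vartheta S/2\quad\text{and}\quad|I|_1\le4nL. \tag{4.17}
$$
Consider the maximal interval starting at $1$ on which (4.17) holds. We have $M_{ij}=-\vartheta$ for $j\in J$, and $M_{jj'}=\vartheta^2$ for distinct $j,j'\in J$. Thus (4.15) says that
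$$
x=\vartheta S-I_i,\qquad y_j=\iota+(1-\vartheta^2)I_j+\vartheta^2S-\vartheta I_i,
$$
up to errors of modulus at most $\vartheta^2(\iota+2S)/16$. Therefore
$$
\vartheta(S/4-\iota)\le x\le\vartheta(2S+\iota),\qquad\frac\iota2+\frac{I_j}2+\frac{\vartheta^2S}4\le y_j\le2\iota+I_j+\frac98\vartheta^2S. \tag{4.18}
$$
As in case (a), the lower bound for $y_j$ gives $I_j\le2L$. Hence $|I|_1\le3nL$, and the second inequality in (4.17) is strict.

For the first inequality, set $S_1:=L/(8\vartheta^2)$ and distinguish two situations.

* *$S\le S_1$.* At least $n/2$ indices $j\in J$ satisfy $I_j\le2S/n=\vartheta^2S/32$. For these, (4.18) gives $0<y_j\le2\iota+2\vartheta^2S\le L/2$, so $h(\xi_j)=y_j$. Since $n\vartheta^2=64$ and $h(\xi_i)\le x^+$,
$$
S'\ge\gamma\varepsilon(n\iota/4+8S),\qquad I_i'\le\gamma\varepsilon\vartheta(2S+\iota)<\vartheta S'/2 .
$$
* *$S\ge S_1$.* Now (4.18) gives $x\ge L/(32\vartheta)-\vartheta\iota>L/(64\vartheta)=L_k$. The coordinate $i$ is strictly beyond its ramp. So $I_i$ is locally constant, while $S$ is nondecreasing.

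Since $I$ is of class $C^1$, in both situations (4.17) extends beyond any finite endpoint of the interval. This proves the claim, and (4.14) holds.

The lower bound for $S'$ shows that $S$ eventually exceeds $S_1$. Hence $\xi_i^\infty$ lies in the upper terrace. For $j\in J$, the limit satisfies $y_j>0$ and $h(\xi_j^\infty)=0$, so $\xi_j^\infty$ lies in the lower terrace. ∎

**The recursion.** For $k\ge1$, a *move of order $k$* is a transition between two boxes of order $k$ that differ in one factor, where the two terraces in that factor are separated by a single cell or a single ramp of generation $k$. Let $C_k$ be the largest cost of such a move. We claim that
$$
C_k\le c\lambda^{kp}\quad\text{and}\quad C_k\le4n\,C_{k+1}. \tag{4.19}
$$

For the first bound, place the moving coordinate at the edge of the interval to be crossed, and place the others at the midpoints of their terraces. Aim at the point at depth $\ell\lambda^k$ in the next terrace. The distance is at most $2\ell\lambda^k$, and (4.6) allows us to apply (4.16).

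For the second bound, there are three kinds of moves.

* Crossing a cell of generation $k$ consists of three moves of order $k+1$.
* Descending a ramp has zero cost, by Lemma 4.5(a).
* Suppose that coordinate $i$ has to climb a ramp of generation $k$. Every terrace of generation at most $k$ is adjacent to a cell of generation $k$. Bring each neighbor of $i$ to the upper terrace of generation $k+1$ inside the cell adjacent to its own terrace. This takes at most two moves of order $k+1$ per neighbor. Apply Lemma 4.5(b). Then return each neighbor to its original terrace, again in at most two moves. The total cost is at most $4nC_{k+1}$.

This proves (4.19). Consequently $C_1\le c(4n\lambda^p)^k$ for every $k$, and (4.1) gives
$$
C_1=0 .
$$

**Proof of Theorem 2.4.** Choose two boxes of order $1$ that differ only in their first factors, these being the lower and the upper terrace of generation $1$. Let $\xi^-$ and $\xi^+$ be interior points of the two boxes. Since $C_1=0$, we have $\mathfrak c(\xi^\pm,\xi^\mp)=0$.

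Let $z\in\mathcal T\cap\mathcal V$ be close enough to $Y(\xi^\pm)$ in the norm $\|\cdot\|_*$, and let it evolve with $\alpha=0$. By (4.12) and (4.13) with $t_0=0$, the solution stays in $\mathcal T$, the point $\xi(t)$ stays in the interior of the box, and $I\equiv0$. By (4.14), it converges to a point of that box. Hence $\mathfrak c(z,\xi^\mp)=0$ for all $z\in\mathcal V$ in a fixed neighborhood $\mathcal B^\pm$ of $Y(\xi^\pm)$.

Start from $\rho_0:=Y(\xi^-)$ and steer alternately into $\mathcal B^+$ and $\mathcal B^-$, spending at most $2^{-k}$ on the $k$-th transition. Each transition lasts at least one unit of time. The concatenated control $\alpha$ is smooth and belongs to $W^{1,p}(0,+\infty)^d$. The trajectory stays in $\mathcal T$, so it is bounded in $\mathcal V$ by Lemma 3.1.

There are times $t_k\to+\infty$ at which $\xi_1(t_k)$ is the midpoint of the ramp of generation $1$. A subsequence of $\rho(t_k)$ converges weakly in $\mathcal V$ to some $\rho^\omega=Y(\xi)+w\in\omega\cap\overline{\mathcal T}$ with $h(\xi_1)>0$.

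Suppose that $\rho^\omega$ were stationary. Apply (4.9) and (4.10) to this constant solution, with $\alpha=0$. We obtain $\mathcal D\le cH^2$ and
$$
H=\varepsilon|h(\xi)|_1\le c\varepsilon(H+\sqrt{\mathcal D})\le c\varepsilon H .
$$
Since $\varepsilon$ is small, this forces $H=0$, contradicting $h(\xi_1)>0$. Hence $\rho^\omega\in\omega\setminus\mathcal S$. ∎
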